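# The Cost–Accuracy Frontier of Producer-Side A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In a producer-side A/B test of a recommender system, items assigned to different ranking models must share one list. The UniCoRn design of Nandy et al. finds the list closest to the counterfactual ranks in mean squared error, but its optimal version scores every item with every model. We ask how much accuracy must be lost when fewer scores can be computed. We consider sessions of $n$ items from distinct, independently randomized producers, and we compare a design with full scoring in the worst case, up to an additive constant.

For one treatment and an expected budget of $(1+f)n$ model calls, **the smallest factor achievable by any randomized adaptive design is exactly $1/f$**. If the items' score vectors are i.i.d. from a known distribution with continuous marginals, **it is exactly $2-f$**. Both values are attained by scoring a random set of anchor items with both models. UniCoRn's own cost parameter reaches the first frontier at its two endpoints and nowhere in between. For $K$ treatments we determine the first frontier within a factor of two, and we show that with known distributions one call per item loses a factor of exactly two for every $K$.

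## 1 Introduction

A platform that changes its ranking model often wants to know the effect on sellers or content creators. It therefore randomizes these producers, and it tries to show each item at the rank that the item would have if its own model ranked the whole list. Two items can claim the same position, so these counterfactual ranks have to be reconciled.

Ha-Thuc et al. [7] keep conflicts rare by using small experimental groups. Nandy et al. [9] allow groups of any size. They define the inaccuracy of a design as its mean squared rank error, and its cost as the number of model calls. Their design UniCoRn($\alpha$) minimizes inaccuracy at $\alpha=1$, where every score is computed. Smaller values of $\alpha$ are cheaper, and the version that they deployed has $\alpha=0$. No optimality result is given for $\alpha<1$.

Later work has concentrated on bias and power. Wang and Ba [12] choose tie-breaking probabilities that make the groups comparable. Zhu et al. [13] study feedback loops, and Cheng et al. [1] optimize the power of interleaved assortments. These works take the competing rankings or assortments as available. To our knowledge, no lower bound relates the two quantities defined in [9].

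We ask: *given a budget of model calls, what is the most accurate design?* We allow a design to choose each call after seeing all earlier scores.

The answer comes from a sampling problem. To align two lists at some position, a design needs the net number of items that cross a score threshold when the model is changed. This is a population total. Estimating it from a fraction $f$ of the items gives a variance of $(1-f)/f$ per crossing item, or $1-f$ if its mean is known. The conflicts that remain under full scoring contribute one further unit per crossing item. The totals are $1/f$ and $2-f$. Most of our work goes into showing that adaptive designs cannot do better.

Several ingredients are borrowed. Aligning two score scales through a common sample is the idea of equipercentile test equating [8] and of result merging in federated search [11], and random splitters are standard in sorting [4]. Normalized scores are used for network experiments in [10]. Lower bounds for population totals go back to [6], and ours uses the van Trees inequality [5].

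Our contributions, in the model of Section 2, are the following.

- An exact formula for the inaccuracy of every design. Under full scoring it is a weighted sum of Spearman footrule distances.
- Two anchored designs, with guarantees for every list length and any number of treatments.
- Lower bounds for all adaptive designs, which match these guarantees for one treatment.
- The leading term of the inaccuracy of UniCoRn($\alpha$), and a way to reach the frontier with the same model calls.

Section 2 sets up the problem. Section 3 gives the designs and the theorems, and Section 4 compares them with UniCoRn($\alpha$). Section 5 discusses limitations. All proofs are in the appendix.

## 2 Problem setup

**Notation and terminology.** A session has items $1,\dots,n$. They belong to distinct producers, except in Theorem 5. There is a control model $T_0$ and there are $K\ge1$ treatment models $T_1,\dots,T_K$. Items receive i.i.d. arms $Z_i$, independently of their scores, with fixed probabilities $p_k>0$. Let $P_k=\{i:Z_i=k\}$.

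An *instance* is an array $T=(T_k(i))$ of real scores with no ties within a model. Let $R_k(i)$ be the rank of $i$ under $T_k$, where the highest score has rank 1. We call this ranking *list $k$*. The *ideal rank* of $i$ is $R^*(i)=R_{Z_i}(i)$.

**Design accuracy and cost.** A design $\mathcal D$ sees the arms, queries entries of $T$, and outputs a permutation $R_{\mathcal D}$. It may be randomized and adaptive.

**Definition 1** (following [9]). The *cost* of $\mathcal D$ is its expected number of queries. Its *inaccuracy* is
$$\mathrm{Inacc}(\mathcal D,T)=\mathbb E\,\frac1n\sum_i\big(R_{\mathcal D}(i)-R^*(i)\big)^2 .$$
We write $\mathrm{Opt}(T)$ for the inaccuracy of UniCoRn(1), which queries everything and sorts by $R^*$.

**Definition 2.** A design has *overhead* $f\in[0,1]$ if its cost is at most $(1+Kf)n$ on every instance. It is *$\rho$-competitive* if there is a constant $C$ such that
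$$\mathrm{Inacc}(\mathcal D,T)\le\rho\,\mathrm{Opt}(T)+C\qquad\text{for all }n\text{ and }T.$$
Its *ratio* is the infimum of such $\rho$. The *frontier* $\rho^*(f)$ is the infimum of the ratio over designs with overhead $f$.

Thus $f=0$ allows one call per item and $f=1$ allows full scoring.

**Definition 3.** In the *calibrated setting*, the vectors $(T_0(i),\dots,T_K(i))$ are i.i.d. from a law $Q$ with continuous marginals, and the design knows $Q$. Cost, inaccuracy and Opt are averaged over $Q$. The frontier $\rho^*_{\rm cal}(f)$ is defined as above, with all laws $Q$ in place of all instances $T$.

## 3 Anchored merging

### 3.1 The algorithm

> **Algorithm 1: Anchored($f$)**
> 1. Put each item in the anchor set $S$ independently with probability $f$.
> 2. Score each anchor with every model, and each other item with its own model.
> 3. Give item $i\in P_k$ the key $\#\{j\in S:T_k(j)\ge T_k(i)\}$.
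> 4. Sort by increasing key. Break ties in any way that preserves the score order within each arm.

For example, let list 0 be $(1,2,3,4,5,6)$ and list 1 be $(3,1,2,6,4,5)$. Take $P_1=\{3,4,6\}$ and $S=\{2,4\}$. The items with keys $0$, $1$ and $2$ are $\{1,3\}$, $\{2,6\}$ and $\{4,5\}$. One possible output is $(1,3,2,6,4,5)$. It is sorted by ideal rank and uses 8 calls instead of 12.

In the calibrated setting we add to the key the expected number of non-anchors with a higher score.

> **Algorithm 2: Calibrated($f$)**
> Run Algorithm 1, giving item $i\in P_k$ the key
> $$\#\{j\in S:T_k(j)\ge T_k(i)\}+(n-|S|)\,U_k(i),$$
> where $U_k(i)$ is the probability under $Q$ that a fresh $T_k$ score exceeds $T_k(i)$.

Algorithm 2 uses only the marginals of $Q$. Both algorithms have overhead $f$.

### 3.2 Theoretical results

Two items are *inverted* if the design shows first the one with the strictly larger ideal rank. The *weight* of the inversion is the difference between their ideal ranks. Let $F_{kl}=\sum_i|R_k(i)-R_l(i)|$ be Spearman's footrule [2].

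**Theorem 1 (Exact inaccuracy).** *For every instance and every design,*
$$\mathrm{Opt}(T)=\frac1n\sum_{k<l}p_kp_lF_{kl},\qquad \mathrm{Inacc}(\mathcal D,T)=\mathrm{Opt}(T)+\frac2n\,\mathbb E[\text{total weight of the inversions}].$$

The second identity refines the optimality theorem of [9]. It uses the classical expression of squared rank distance through weighted inversions [3].

**Theorem 2 (Upper bounds).** *Let $\gamma=\sum_{k<l}p_kp_l$, so that $\gamma\le 1/2$.*

*(a) For $0<f\le1$ and every instance, Algorithm 1 satisfies*
$$\sqrt{\mathrm{Inacc}}\le\sqrt{\mathrm{Opt}/f}+\frac{2\sqrt{\gamma(1-f)}}{f}.$$

*(b) In the calibrated setting, for $0\le f\le1$ and every $n$ and $Q$, Algorithm 2 satisfies*
$$\mathrm{Inacc}\le(2-f)\,\mathrm{Opt}+\sqrt{2\,\mathrm{Opt}}+10 .$$

For a nonempty set $\mathcal A$ of arms, let $p_{\mathcal A}=\sum_{k\in\mathcal A}p_k$. Define
$$h(f)=\min_{\mathcal A}\frac{Kf+\min\{Kf,\,p_{\mathcal A}\}}{|\mathcal A|}.$$

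**Theorem 3 (Lower bounds).** *For all $K$, all positive arm probabilities and all $f\in[0,1]$,*
$$\rho^*(f)\ge\frac1{h(f)},\qquad \rho^*_{\rm cal}(f)\ge2-h(f),$$
*where $1/0=\infty$. Both bounds remain true if the constant $C$ in Definition 2 is replaced by $o(n)$.*

For $K=1$, the choice $\mathcal A=\{0,1\}$ gives $h(f)\le f$. Theorems 2 and 3 then give our main result.

**Corollary 1 (The frontier).** *For one treatment, any $p_1\in(0,1)$ and any $f\in[0,1]$,*
$$\boxed{\rho^*(f)=\frac1f,\qquad \rho^*_{\rm cal}(f)=2-f.}$$

### 3.3 Handling multiple treatments

Taking $\mathcal A$ to be all arms, or all treatment arms, gives
$$h(f)\le\min\Big\{\frac{2Kf}{K+1},\ f+\frac{1-p_0}{K}\Big\}.$$
Hence $1/(2f)\le\rho^*(f)\le1/f$ for every $K$. For fixed $f>0$, the two frontiers tend to $1/f$ and $2-f$ as $K\to\infty$ or $p_0\to1$.

In particular, a bounded ratio requires order $K$ calls per item in the worst case. In the calibrated setting one call per item suffices, since $\rho^*_{\rm cal}(0)=2$ for every $K$.

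## 4 Comparison with UniCoRn($\alpha$)

### 4.1 Impact of $\alpha$

Let $K=1$. UniCoRn($\alpha$) scores all items with $T_0$. It forms a *mixed set* from all treated items and, independently with probability $\alpha$, each control item. It ranks this set under both models and sorts its members by their relative rank under their own model. They then fill the positions that the mixed set occupies in list 0, and the other items stay in place. The overhead is $f=p_1+\alpha p_0$.

**Theorem 4 (Inaccuracy of UniCoRn($\alpha$)).** *For $K=1$ and fixed $p_1$ and $\alpha$, uniformly over instances,*
$$\mathrm{Inacc}=\Big(\frac1f+\frac{\alpha(1-f)}{f^2}\Big)\mathrm{Opt}+o(n).$$

Reversed lists have $F_{01}=\lfloor n^2/2\rfloor$, so Opt can be of order $n$. The ratio of UniCoRn($\alpha$) therefore exceeds $1/f$ whenever $0<\alpha<1$. The displayed factor approaches twice the frontier when $p_1\ll\alpha\ll1$.

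The table gives the leading factors at four settings studied in [9]. The entries are computed from the theorems and concern long lists with Opt of order $n$.

| $p_1$ | $\alpha$ | Calls per item | UniCoRn($\alpha$) | Algorithm 1, at most | Algorithm 2 (calibrated), at most |
|---|---|---|---|---|---|
| 0.1 | 0 | 1.10 | 10 | 10 | 1.90 |
| 0.1 | 0.2 | 1.28 | 5.41 | 3.57 | 1.72 |
| 0.5 | 0 | 1.50 | 2 | 2 | 1.50 |
| 0.5 | 0.2 | 1.60 | 1.89 | 1.67 | 1.40 |

### 4.2 Reaching the frontier with the same calls

The anchors need not be independent of the arms, and producers may have several items.

**Theorem 5 (General anchors).** *Let $K\ge1$. Suppose that each producer has at most $B$ items in the session, for a fixed $B$, and that producers are assigned to arms independently. Independently for each producer in arm $k$, make all its items anchors with probability $f_k$. If $f=\sum_kp_kf_k>0$, then Steps 2–4 of Algorithm 1 have overhead $f$ and ratio at most $1/f$. Here Opt is computed under the same producer-level assignment.*

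For $K=1$, the choice $f_1=1$, $f_0=\alpha$ makes exactly the calls of UniCoRn($\alpha$). So changing only the final sort puts that design on the frontier. For $\alpha=0$, with ties broken in favor of treated items, the two designs coincide. Hence UniCoRn(0) has the optimal ratio $1/p_1$ for its cost.

## 5 Discussion

For one treatment, the cost and inaccuracy of [9] obey an exact worst-case law: the best ratio is the reciprocal of the overhead. Adaptivity does not improve it. Knowledge of the score distributions does, and the gain is largest for the small budgets that matter in online serving.

**Limitations and future work.** For $K\ge2$ and $0<f<1$ our bounds do not match, and both exact frontiers remain open. Ratios ignore additive terms, which can dominate for short lists or small $f$, and we have not run simulations. All calls have unit cost. The calibrated guarantee needs the correct marginals for the session at hand, and we have not analyzed estimated marginals. Finally, our criterion is rank inaccuracy. It does not by itself control the bias of a treatment effect estimate, which is the subject of [12, 13].

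## A Appendix: Proofs

Write $c=1-f$. Let $A_k(t)$ be the set of the top $t$ items of list $k$, and let $D_{kl}(t)=|A_k(t)\triangle A_l(t)|$. Then $\sum_tD_{kl}(t)=F_{kl}$.

We use the following consequence of Hoeffding's inequality and a union bound.

**(R)** Suppose that each item is marked independently with probability $\nu$, independently of the lists. With probability $1-O(n^{-5})$, every interval $J$ of ranks in every list contains $\nu|J|+O(\sqrt{|J|\log n})$ marked items.

### Proof of Theorem 1

Put $x_i=R^*(i)$. For any permutation $R$,
$$\sum_jR(j)x_j=\sum_jx_j+\sum_{R(i)<R(j)}\big[\max(x_i,x_j)-(x_i-x_j)_+\big].$$
The sum of the maxima and $\sum_jR(j)^2$ do not depend on $R$. So $\sum_j(R(j)-x_j)^2$ equals its value for the sorted order plus twice the weight of the inversions. This is the second identity.

Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted values, and let $N(t)=\#\{i:x_i\le t\}$. Sum $|2(j-t)-1|$ over the pairs $(j,t)\in\{1,\dots,n\}^2$ for which exactly one of $j\le t$ and $x_{(j)}\le t$ holds. For fixed $j$, the terms are the first $|x_{(j)}-j|$ odd numbers. For fixed $t$, they are the first $|N(t)-t|$ odd numbers. Hence
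$$\sum_j(x_{(j)}-j)^2=\sum_t(N(t)-t)^2 .$$
Now $N(t)=\sum_i1\{R_{Z_i}(i)\le t\}$ has independent terms, mean $t$ and variance $\sum_{k<l}p_kp_lD_{kl}(t)$. Summing over $t$ gives the first identity. ∎

### Proof of Theorem 2(a)

There are no inversions within an arm. Fix $k<l$, a rank $r$ and $x\ge1$. Consider the item at rank $r$ of list $k$ and the item at rank $r\pm x$ of list $l$. They fall in $P_k$ and $P_l$ with probability at most $p_kp_l$, independently of $S$.

If they are then inverted, the larger of the sets $A_k(r)$ and $A_l(r\pm x)$ contains no more anchors than the smaller. The smaller set has some number $u\le D_{kl}(r)/2$ of items outside the larger, and the larger has $u+x$ items outside the smaller. So this event has probability
$$\Pr\big(\mathrm{Bin}(x,f)\le Y_u\big),$$
where $Y_u$ is the difference of two $\mathrm{Bin}(u,f)$ variables and the three binomials are independent.

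The law of $Y_u$ is symmetric and unimodal, since it is a convolution power of the symmetric unimodal law $(fc,\,1-2fc,\,fc)$. For integers $b\ge1$ it follows that
$$\Pr(Y_{u+1}\ge b)-\Pr(Y_u\ge b)=fc\,[\Pr(Y_u=b-1)-\Pr(Y_u=b)]\ge0 .$$
Put $Y=Y_{D_{kl}(r)/2}$ and $\sigma^2=\mathbb EY^2=fc\,D_{kl}(r)$. The probability of the event is therefore at most
$$c^x+\sum_{b\ge1}\Pr(\mathrm{Bin}(x,f)=b)\Pr(Y\ge b).$$

The mean of the negative binomial law gives $\sum_xx\Pr(\mathrm{Bin}(x,f)=b)=(b+c)/f^2$. Summing over $x$ and both signs, twice the expected inversion weight for $(k,l,r)$ is at most
$$\frac{4p_kp_l}{f^2}\Big[c+\mathbb E\sum_{b=1}^{Y_+}(b+c)\Big]=\frac{p_kp_l}{f^2}\big[4c+\sigma^2+(1+2c)\mathbb E|Y|\big]\le\frac{p_kp_l}{f^2}\,[4c+\sigma^2+3\sigma].$$
Average over $r$ and sum over $k<l$. Theorem 1 and the Cauchy–Schwarz inequality give
$$\mathrm{Inacc}\le\mathrm{Opt}+\frac cf\mathrm{Opt}+\frac{3\sqrt{\gamma fc\,\mathrm{Opt}}}{f^2}+\frac{4\gamma c}{f^2}\le\Big(\sqrt{\mathrm{Opt}/f}+\frac{2\sqrt{\gamma c}}f\Big)^2.\qquad∎$$

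### Proof of Theorem 2(b)

Each $U_k(j)$ is uniform on $(0,1)$. Put $n'=n-|S|$ and
$$\kappa_k(u)=\#\{j\in S:U_k(j)\le u\}+n'u .$$
Fix $k<l$, and let $a_j=\kappa_k(U_k(j))$ and $b_j=\kappa_l(U_l(j))$ be the keys of $j$ in these two arms. Define
$$d_i=\#\{j:b_j\le a_i\}-R_k(i)=\sum_j\big(1\{b_j\le a_i\}-1\{a_j\le a_i\}\big).$$
Define $d'_j$ in the same way with the arms exchanged.

If $n'=0$, the keys are the ranks, there are no inversions, and $d=d'=0$. Otherwise distinct items almost surely have distinct keys. An item $j\in P_l$ then precedes $i\in P_k$ exactly when $R_l(j)\le R_k(i)+d_i$. So the possible inversions between $i$ and arm $l$ have total weight at most $d_i(d_i+1)/2$. Since the $a_j$ and $b_j$ are independent of $Z$, the pair $(k,l)$ contributes at most
$$p_kp_l\,\frac1n\,\mathbb E\sum_id_i(d_i+1)\tag{1}$$
to $\mathrm{Inacc}-\mathrm{Opt}$.

Condition on $S$ with $n'\ge1$, on the anchors' scores, and on the scores of $i$. The function $\kappa_k$ is right-continuous and increases strictly from $0$ to $n$, with jumps of size one. If $\ell_k$ is the length of $\{u:\kappa_k(u)\le a_i\}$, it follows that
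$$\#\{j\in S:a_j\le a_i\}+n'\ell_k\in[a_i-1,\,a_i].$$
The same holds for arm $l$. The difference of these two quantities is the conditional mean of $d_i$, up to an error of at most 2 from the term $j=i$. So this mean is at most 3 in absolute value.

The terms of $d_i$ with $j\notin S\cup\{i\}$ are conditionally independent, and the other terms are fixed. Term $j$ vanishes unless $\min(a_j,b_j)\le a_i<\max(a_j,b_j)$. For a given $j$, this holds for at most $|R_k(j)-R_l(j)|+|d'_j|+1$ indices $i$.

Let $V=\frac1n\mathbb E\sum_id_i^2$, let $V'$ be its analogue for $d'$, and let $\bar F=\mathbb EF_{kl}/n$. As $S$ is independent of $T$, we obtain
$$V\le c\bar F+10+\sqrt{V'},\qquad V'\le c\bar F+10+\sqrt V .$$
Hence $\sqrt{\max(V,V')}\le1+\sqrt{c\bar F+10}$, and so $V+\sqrt V\le c\bar F+2\sqrt{c\bar F}+19$. Summing (1) over $k<l$ gives
$$\mathrm{Inacc}-\mathrm{Opt}\le c\,\mathrm{Opt}+2\sqrt{\gamma c\,\mathrm{Opt}}+19\gamma .$$
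The claim follows from $\gamma\le1/2$. ∎

### Proof of Theorem 3

Let $\mathcal A$ attain $h=h(f)$. For a small $\varepsilon>0$, put
$$\varepsilon_k=\frac{\varepsilon}{p_k(1-p_k)}\quad(k\in\mathcal A),\qquad \varepsilon_k=\varepsilon^2\quad(k\notin\mathcal A).$$
We let $n=m^2\to\infty$ first, and then $\varepsilon\to0$. Constants in terms $O(\varepsilon^a)$ depend only on $p_0,\dots,p_K$.

**Step 1 (Random instances).** Split the items into $m$ consecutive blocks of size $m$. For each arm $k$ and block $b$, choose a parameter $\theta_{kb}$ as follows.

- For the bound on $\rho^*_{\rm cal}$, take $\theta_{kb}=0$.
- For the bound on $\rho^*$, take the $\theta_{kb}$ i.i.d. with density $\lambda^{-1}\cos^2(\pi t/(2\lambda))$ on $[-\lambda,\lambda]$, where $\lambda=n^{-1/8}$. This density has Fisher information $I_0=\pi^2/\lambda^2=o(m)$.

Given $\theta$, the items are independent. Item $j$ in block $b$ has a fair bit $G_j$. Given $G_j$, it has independent bits $H_{0j},\dots,H_{Kj}$ with
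$$\Pr(H_{kj}\ne G_j\mid G_j,\theta)=\varepsilon_k\big(1+(1-2G_j)\theta_{kb}\big).$$
Thus $\mathbb E[H_{kj}\mid\theta]=\frac12+\varepsilon_k\theta_{kb}$ and $\Pr(H_{kj}\ne H_{lj}\mid\theta)\le\varepsilon_k+\varepsilon_l$. The *slot* of $j$ under model $k$ is $s_k(j)=j+nH_{kj}$, and its score is $T_k(j)=-s_k(j)$.

In the calibrated setting, let $Q$ be the law of $(-u-H_k)_{k}$, with $u$ independent and uniform on $(0,1)$. Reveal every $u_j$ for free and number the items by increasing $u_j$. This reduces to the instance above with $\theta=0$.

Let $N_k(s)=\#\{j:s_k(j)\le s\}$, so that $R_k(j)=N_k(s_k(j))$. For $1\le s\le2n$, define the offset
$$\Delta_{kl}(s)=N_k(s)-N_l(s)=\sum_{j\in I(s)}(H_{lj}-H_{kj}).$$
Here $I(s)=\{1,\dots,s\}$ for $s\le n$, and $I(s)=\{s-n+1,\dots,n\}$ for $s>n$. Every item lies in exactly $n$ of these sets.

By Hoeffding's inequality given $\theta$, with probability $1-O(n^{-5})$,
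$$N_k(s)=s/2+O(n^{7/8})\quad\text{for all }k,s.\tag{2}$$
On this event $|R_k(j)-R_l(j)|=\frac n21\{H_{kj}\ne H_{lj}\}+o(n)$. Theorem 1 now gives
$$\mathbb E\,\mathrm{Opt}\le\frac n2\sum_kp_k(1-p_k)\varepsilon_k+o(n)=\frac{n\varepsilon|\mathcal A|}2\big(1+O(\varepsilon)+o(1)\big).\tag{3}$$

Suppose that $\mathcal D$ has overhead $f$ and satisfies $\mathrm{Inacc}\le\rho\,\mathrm{Opt}+o(n)$. Theorem 1, applied to reversed lists, forces $\rho\ge1$. By (3), $\mathbb E\,\mathrm{Inacc}=O(n)$.

**Step 2 (What the budget can buy).** Call $H_{Z_jj}$ the *own bit* of item $j$. Call a query of any other model on $j$ a *cross query*. We first show that almost all own bits are queried.

Fix $j$ and condition on everything except its own bit, including the design's randomness. This determines whether the design ever queries that bit. If it does not, it also determines $R_{\mathcal D}(j)$. Each value of the bit has conditional probability at least $\varepsilon^2/2$. By (2), the two resulting ideal ranks differ by at least $n/3$, except with probability $o(1)$. Therefore
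$$\mathbb E\big(R_{\mathcal D}(j)-R^*(j)\big)^2\ge\frac{\varepsilon^2}2\Big(\frac n6\Big)^2\big(\Pr(\text{own bit of }j\text{ not queried})-o(1)\big).$$
Averaging over $j$ shows that the expected number of own bits queried is $n-o(n)$. So the expected number of cross queries is at most $Kfn+o(n)$.

Call an item *opened* if it receives a cross query. Call $(k,j)$ *informative* if $j$ is opened and either $k=Z_j$ or $T_k(j)$ is queried. Let $\phi_{kb}$ be the expected fraction of items $j$ in block $b$ for which $(k,j)$ is informative. Let $\phi_k$ be its average over the blocks.

Each informative pair is a cross query or the own pair of an opened item. Among the arms in $\mathcal A$, the number of pairs of the second kind is at most the number of cross queries, and at most $\sum_{k\in\mathcal A}|P_k|$. Hence
$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\phi_k\le h+o(1).\tag{4}$$

Let $\mathcal F$ be generated by $Z$, the design's randomness, all own bits, all answers, and $G_j$ for every opened $j$. The output of the design is $\mathcal F$-measurable.

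**Step 3 (An accurate ranking estimates the offsets).** Put
$$v_{kl}=\frac1{2n}\sum_{s=1}^{2n}\mathbb E\,\mathrm{Var}\big(\Delta_{kl}(s)\mid\mathcal F\big).$$
We claim that
$$\mathbb E[\mathrm{Inacc}-\mathrm{Opt}]\ge(1-o(1))\sum_{k<l}p_kp_lv_{kl}-o(n).\tag{5}$$

Cut each half of the slot range into windows with lengths between $n^{1/4}$ and $3n^{1/4}$. Let $\mathcal E$ be the event that the following three conditions hold:

- estimate (2);
- the conclusion of (R) for each $P_k$;
- for every $k$, each window $X$ contains $(1+o(1))p_k|X|/2$ slots $s_k(i)$ with $i\in P_k$.

The slots of a window belong to distinct items, so Hoeffding's inequality applies to the third condition too. Thus $\Pr(\mathcal E)=1-O(n^{-5})$.

Fix $k<l$ and $i\in P_k$. Count the items $j\in P_l$ in three ways:
$$\hat J=\#\{R_{\mathcal D}(j)<R_{\mathcal D}(i)\},\qquad J=\#\{R_l(j)\le R_k(i)\},\qquad J^0=\#\{s_l(j)\le s_k(i)\}.$$
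The quantity $\hat\Delta_i=(\hat J-J^0)/p_l$ is $\mathcal F$-measurable. The counts $J$ and $J^0$ cut list $l$ at ranks $N_k(s_k(i))$ and $N_l(s_k(i))$. On $\mathcal E$, (R) and (2) therefore give
$$J-J^0=p_l\,\Delta_{kl}(s_k(i))+O(n^{7/16}\log n).\tag{6}$$

Let $w_i$ be the total weight of the inversions between $i$ and $P_l$, and let $y=|\hat J-J|$. If $\hat J>J$, at least $y$ items of $P_l$ with $R_l(j)>R_k(i)$ precede $i$. If $\hat J<J$, at least $y$ items of $P_l$ with $R_l(j)\le R_k(i)$ follow $i$.

Put $\eta=1/\log n$. By (R), an interval of $d+1$ ranks contains at most $(1+\eta)p_ld+\Lambda$ items of $P_l$, where $\Lambda=O(\log^2n)$. So the $u$-th nearest of these $y$ items is at rank distance at least $(u-\Lambda)/((1+\eta)p_l)$ from $R_k(i)$. Summing over $u$ gives
$$w_i\ge\frac{(y-\Lambda)_+^2}{2(1+\eta)p_l}.\tag{7}$$

The offset changes by at most one between adjacent slots. Combining this with (6) and (7), we get on $\mathcal E$, for every $s$ in the window of $s_k(i)$,
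$$\big(\hat\Delta_i-\Delta_{kl}(s)\big)^2\le(1+o(1))\frac{2w_i}{p_l}+o(n).$$

Estimate $\Delta_{kl}(s)$ by the average of $\hat\Delta_i$ over the $i\in P_k$ whose slots lie in the window of $s$, or by 0 if there are none. This estimator is $\mathcal F$-measurable and is always $O(n)$. By Jensen's inequality, on $\mathcal E$ its squared errors sum over $s$ to at most
$$(1+o(1))\frac4{p_kp_l}\sum_{i\in P_k}w_i+o(n^2).$$
The complement of $\mathcal E$ contributes $o(1)$ to the expectation of that sum. The expectation is at least $2nv_{kl}$, because conditional expectation minimizes squared error. Theorem 1 now gives (5).

**Step 4 (Known distribution).** Let $\theta=0$. Each query depends only on earlier observations. So, given $\mathcal F$, the items are independent, and each has its prior law conditioned on its own revealed bits.

For an unopened item only one bit is known. By the symmetry that flips all bits, the conditional probability of $H_{kj}\ne H_{lj}$ is $\tau=\varepsilon_k+\varepsilon_l-2\varepsilon_k\varepsilon_l$. The conditional variance of $H_{lj}-H_{kj}$ is then at least $\tau-\tau^2$.

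For an opened item, $G_j$ is known. The conditional variance is the sum of $\varepsilon_a(1-\varepsilon_a)$ over those $a\in\{k,l\}$ for which $(a,j)$ is not informative. Together, the two cases give
$$v_{kl}\ge(1-O(\varepsilon))\,\frac n2\big[\varepsilon_k(1-\phi_k)+\varepsilon_l(1-\phi_l)\big].$$
By (4) and (5),
$$\mathbb E[\mathrm{Inacc}-\mathrm{Opt}]\ge\frac{n\varepsilon|\mathcal A|}2\big(1-h-O(\varepsilon)-o(1)\big).$$
The left side is at most $(\rho-1)\mathbb E\,\mathrm{Opt}+o(n)$. Using (3) and taking limits gives $\rho\ge2-h$.

**Step 5 (Unknown distribution).** We use the van Trees inequality [5] in the following form. Let $\theta$ have the product prior of Step 1. Suppose that, given auxiliary randomness independent of $\theta$, the data take finitely many values, with probabilities that are positive and smooth in $\theta$. Let $\mathcal I(\theta)$ be the Fisher information matrix. Then every vector $w$ and every estimator $\hat\mu$ satisfy
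$$\mathbb E(\hat\mu-w^\top\theta)^2\ge w^\top\big(\mathbb E\,\mathcal I(\theta)+I_0\,\mathrm{Id}\big)^{-1}w.\tag{8}$$

Reveal $\mathcal F$ one bit at a time. First reveal all own bits. Then follow the design, revealing $G_j$ just before the first cross query on $j$. For an item $j$ in block $b$, the conditional law of a new bit is one of the following:

- an own bit $H_{kj}$ has mean $\frac12+\varepsilon_k\theta_{kb}$;
- $G_j$ differs from the own bit $H_{kj}$ with probability $\varepsilon_k(1\pm\theta_{kb})/(1\pm2\varepsilon_k\theta_{kb})$;
- a cross bit $H_{kj}$ differs from $G_j$ with probability $\varepsilon_k(1\pm\theta_{kb})$.

The signs are determined by the past. A Bernoulli variable with mean $x(\theta)$ has information $x'^2/(x(1-x))$. For large $n$, this is at most $5\varepsilon_k^2$ in the first case and at most $(1+O(\varepsilon))\varepsilon_k$ in the other two. Bits of the last two kinds correspond one-to-one to informative pairs.

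The derivatives of the successive conditional log-likelihoods are orthogonal martingale differences, and each involves only one coordinate of $\theta$. So $\mathcal I$ is diagonal. Since $I_0=o(m)$, for large $n$ its $(k,b)$ entry satisfies
$$\mathbb E\,\mathcal I_{kb}+I_0\le m\varepsilon_k(\phi_{kb}+C_1\varepsilon),\tag{9}$$
where $C_1$ depends only on the arm probabilities. If all the bits $G_j$ and $H_{kj}$ are observed instead, the same bound holds with $\phi_{kb}$ replaced by 1.

Fix $k<l$. Write $\Delta=\Delta_{kl}$ and $\|X\|^2=\frac1{2n}\sum_s\mathbb EX(s)^2$. Define
$$\mu(s)=\mathbb E[\Delta(s)\mid\theta]=\sum_b|I(s)\cap b|\,(\varepsilon_l\theta_{lb}-\varepsilon_k\theta_{kb}).$$
Let $\hat\Delta=\mathbb E[\Delta\mid\mathcal F]$, so that $v_{kl}=\|\hat\Delta-\Delta\|^2$. Let $\tilde\mu$ be the conditional expectation of $\mu$ given all bits, $Z$ and the design's randomness.

Each block is contained in at least $n-m$ of the sets $I(s)$. So the average of $|I(s)\cap b|^2$ over $s$ is at least $(n-m)/2$. By (8), (9) and the convexity of $1/x$,
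$$\|\hat\Delta-\mu\|^2\ge\frac{n-m}2\sum_{a\in\{k,l\}}\frac{\varepsilon_a}{\phi_a+C_1\varepsilon},\qquad \|\tilde\mu-\mu\|^2\ge\frac{n-m}2\cdot\frac{\varepsilon_k+\varepsilon_l}{1+C_1\varepsilon}.$$
On the other hand, independence given $\theta$ shows that
$$\|\tilde\mu-\mu\|^2\le\|\Delta-\mu\|^2\le\frac n2(\varepsilon_k+\varepsilon_l).$$

Both $\Delta-\tilde\mu$ and $\hat\Delta-\tilde\mu$ are orthogonal to $\tilde\mu-\mu$. By Pythagoras, for large $n$,
$$\|\Delta-\tilde\mu\|^2=O(\varepsilon^2)\,n,\qquad \|\hat\Delta-\tilde\mu\|^2\ge\frac n2\sum_{a\in\{k,l\}}\varepsilon_a\Big(\frac1{\phi_a+C_1\varepsilon}-1\Big)-o(n).$$
The triangle inequality gives
$$\|\hat\Delta-\tilde\mu\|^2\le(1+\sqrt\varepsilon)\,v_{kl}+(1+1/\sqrt\varepsilon)\,\|\Delta-\tilde\mu\|^2=(1+\sqrt\varepsilon)\,v_{kl}+O(\varepsilon^{3/2})\,n .$$

Multiply by $p_kp_l$ and sum over $k<l$. The arms outside $\mathcal A$ contribute at least $-O(\varepsilon^2)n$. For the arms in $\mathcal A$, use (4) and convexity again. This yields
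$$(1+\sqrt\varepsilon)\sum_{k<l}p_kp_lv_{kl}\ge\frac{n\varepsilon|\mathcal A|}2\Big(\frac1{h+C_1\varepsilon}-1-O(\sqrt\varepsilon)-o(1)\Big).$$
Combine this with (3) and (5). Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\rho\ge1/h$. If $h=0$, no finite $\rho$ is possible. ∎

### Proof of Theorem 4

Put $a=\alpha p_0$, so that $f=p_1+a$. Fix a rank $r$. Let $X$ be the number of treated items in $A_1(r)$ minus the number in $A_0(r)$. Let $Y$ be the same difference for mixed items. Then
$$\mathbb EX^2=p_0p_1D_{01}(r),\qquad \mathbb EY^2=fc\,D_{01}(r).$$
Work on the event (R) for treated items, mixed control items and mixed items. There $X$ and $Y$ are $O(\sqrt{n\log n})$. Write $\approx$ for equality up to $O(n^{1/4}\log n)$. Each use of it below is (R) applied to an interval of length $O(\sqrt{n\log n})$.

Suppose that the item at rank $r$ of list 1 is treated. The mixed item with the same relative rank in list 0 has rank $\approx r+Y/f$ there. So the treated item's place in the sorted mixed set exceeds the number of mixed items in $A_0(r)$ by $\approx X+aY/f$. Its displayed rank minus $r$ is therefore $\approx(X+aY/f)/f$.

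In the same way, a mixed control item at rank $r$ of list 0 has error $\approx(X-p_1Y/f)/f$. The other control items have error zero.

Changing the class of one item changes $X$ and $Y$ by at most one, and errors are at most $n$ when (R) fails. So, up to $o(n)$ uniformly in $r$ and $T$, the expected squared error of the items with ideal rank $r$ is
$$\frac1{f^2}\mathbb E\Big[p_1\Big(X+\frac{aY}f\Big)^2+a\Big(X-\frac{p_1Y}f\Big)^2\Big]=\frac{\mathbb EX^2}f+\frac{p_1a\,\mathbb EY^2}{f^3}=p_0p_1D_{01}(r)\Big(\frac1f+\frac{\alpha c}{f^2}\Big).$$
Average over $r$ and apply Theorem 1. ∎

### Proof of Theorem 5

Each item is an anchor with probability $f$, which gives the cost. Identify a producer $g$ with its set of items, and redefine
$$D_{kl}(t)=\sum_g\big(|g\cap A_k(t)|-|g\cap A_l(t)|\big)^2 .$$
The proof of Theorem 1, with independent producers in place of independent items, gives $\mathrm{Opt}=\frac1n\sum_{k<l}p_kp_l\sum_tD_{kl}(t)$. The inversion identity is unchanged.

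Fix $k<l$, a rank $r$ and $\delta\in(0,1)$. The variable $Y=|S\cap A_l(r)|-|S\cap A_k(r)|$ has mean zero and variance $fc\,D_{kl}(r)$. Let $M_x$ count the anchors at ranks $r+1,\dots,r+x$ of list $l$.

An inversion between the item at rank $r$ of list $k$ and the item at rank $r+x$ of list $l$, in arms $k$ and $l$, requires $Y+M_x\le0$. Conditioning on the arms of their two producers changes the law of only two anchor indicators. So this inversion has probability at most $p_kp_l\Pr(Y+M_x\le2B)$.

Let $\Lambda=\max_{x\ge0}\big((1-\delta)fx-M_x\big)$. For $y\ge0$, Hoeffding's inequality gives
$$\Pr(\Lambda>y)\le\sum_{x\ge1}\exp\Big(-\frac{2(\delta fx+y)^2}{Bx}\Big)\le e^{-4\delta fy/B}\sum_{x\ge1}e^{-2\delta^2f^2x/B}.$$
Thus $\mathbb E\Lambda^2$ is bounded in terms of $B$, $\delta$ and $f$.

The event $Y+M_x\le2B$ forces $x\le L$, where $L=(Y_-+2B+\Lambda)/((1-\delta)f)$. So twice the expected weight of these inversions is at most
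$$p_kp_l\,\mathbb E(L+1)^2\le p_kp_l\Big[\frac{1+\delta}{(1-\delta)^2f^2}\,\mathbb EY_-^2+C(B,\delta,f)\Big].$$
The ranks $r-x$ give the same bound with $Y_+$ in place of $Y_-$. Adding the two, averaging over $r$ and summing over $k<l$ yields
$$\mathrm{Inacc}\le\Big(1+\frac{1+\delta}{(1-\delta)^2}\cdot\frac cf\Big)\mathrm{Opt}+C(B,\delta,f).$$
As $\delta\to0$, the factor tends to $1/f$. ∎
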